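# Computing and Approximating a Weak Behavioural Pseudometric without Discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak behavioural pseudometric of Desharnais, Gupta, Jagadeesan and Panangaden measures how far apart two states are when silent moves cannot be observed. Van Breugel, Sharma and Worrell approximated undiscounted distances for Markov chains, and left open the case of nondeterminism and silent moves. We treat that case for finite probabilistic automata with rational probabilities, where weak transitions may lose probability mass. We show that the undiscounted weak distances are rational and can be computed exactly in polynomial time. They can also be approximated with relative error $\varepsilon$ in strongly polynomial time: the number of arithmetic operations is polynomial in $\log(1/\varepsilon)$ and the number of states and transitions. Both algorithms use a recent search theorem, and the second also uses strongly polynomial linear programming. If silent moves are discounted, approximation becomes NP-hard.

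## 1. Introduction

A *behavioural pseudometric* assigns to two states of a probabilistic system a number in $[0,1]$ that measures how differently they behave. Desharnais, Gupta, Jagadeesan and Panangaden [DGJP04] defined such pseudometrics for Markov chains, with a *discount factor* that weakens the influence of the future. In [DGJP02] they gave a *weak* version for systems with nondeterminism and silent moves.

Van Breugel, Sharma and Worrell [BSW08] proved that the undiscounted distances of a finite Markov chain can be approximated, using the existential theory of the reals. They proposed two extensions: to nondeterministic systems [DCPP06], and to the weak pseudometric. For the latter, they identified the closure under silent moves as an obstacle.

Markov chains are now well understood. Chen, van Breugel and Worrell [CBW12] compute their distances exactly by linear programming, which OpenAI has recently shown to be strongly polynomial [O26]. With nondeterminism but no silent moves, Fu [F12] proved rationality and an NP ∩ coNP bound, van Breugel and Worrell [BW14] proved membership in PPAD, and Bacci et al. [B+21] gave a policy iteration algorithm. From these results it is a short step to polynomial time, since [O26] also approximates fixed points of contractions in the maximum norm.

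Two difficulties remain. First, the contraction algorithm has to evaluate the functional whose fixed point it seeks, and for the weak pseudometric this is NP-hard (Appendix B). We know of no earlier algorithm for that pseudometric. Second, its number of steps grows with the bit length of the probabilities. The strongly polynomial algorithms for stochastic games that we know of need a fixed discount [ZY26] or a fixed number of random positions [LXF26].

We overcome both difficulties for finite automata with rational probabilities, provided that silent moves are not discounted and weak transitions may lose mass. Visible moves may be discounted or not. We compute the weak distances **exactly in polynomial time** (Theorem 5.3), and approximate them **with relative error in strongly polynomial time** (Theorem 6.1). The distances of [BSW08] are a special case.

We first show that single transitions suffice as challenges. This turns the distances into the values of a game whose exponentially many responses are the vertices of small linear programs. We solve the game with the sparse search of Asadi, Chatterjee, Ibsen-Jensen and Totzke [ACIT26], which refines a search from [O26]. To remove the dependence on the bit length, we run the search on a surrogate game that is never written down, and transfer a nearly optimal strategy back.

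## 2. Systems and pseudometrics

A *subdistribution* on a finite set $S$ is a function $\mu:S\to[0,1]$ of total mass at most one. We write $1_s$ for the point mass at $s$.

**Definition 2.1.** A *probabilistic automaton* consists of a finite set $S$ of states and a finite set of transitions $s\xrightarrow{a}\mu$. Here $a$ is a visible action or the silent action $\tau$, and $\mu$ is a rational subdistribution on $S$.

Rationals are given as pairs of integers in binary. The alternating systems of [DGJP02] are of this form, if their probabilistic steps are read as silent transitions.

**Example 2.2.** Our running example has four states and the transitions
$$s_1\xrightarrow{\tau}1_{s_2},\qquad s_1\xrightarrow{\tau}1_{s_3},\qquad s_2\xrightarrow{\tau}\tfrac12 1_{s_2}+\tfrac25 1_{s_3}+\tfrac1{10}1_{s_4},\qquad s_3\xrightarrow{a}1_{s_4}.$$

**Definition 2.3.** An *$a$-scheduler* repeatedly takes a transition from the current state, until it *stops* or *gives up*. It may also run forever. Its choices may be random and may depend on the whole past, including its own random choices. All its transitions are silent, except that for visible $a$ it may take one $a$-transition, and may stop only after it has done so.

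Its *result* assigns to each state the probability of stopping there. The set $W_a(s)$ of *weak transitions* consists of the results of the $a$-schedulers started in $s$.

In Example 2.2, $W_a(s_2)=\{q1_{s_4}\mid 0\le q\le\frac45\}$.

Following Hermanns and Turrini [HT12], we describe weak transitions by flows. A *configuration* is a state together with a bit that says whether stopping is allowed. Let $q_0$ be the initial configuration. A *move* $e$ is a transition permitted at a given configuration, and $P_e(q)$ is the probability that it leads to configuration $q$. For a configuration $q$ with state $u$, put $\nu(q)=\nu(u)$ if stopping is allowed, and $\nu(q)=0$ otherwise.

**Proposition 2.4.** *A vector $\nu\ge0$ belongs to $W_a(s)$ if and only if there is an $x\ge0$ such that, for every configuration $q$,*
$$\nu(q)+\sum_{e\text{ at }q}x_e\;\le\;1_{q_0}(q)+\sum_e x_eP_e(q).\tag{1}$$
*In particular, $W_a(s)$ is a polytope.*

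*Proof.* If a scheduler takes at most $k$ transitions, let $x_e$ be the expected number of uses of $e$. Then (1) holds. Every result is a limit of such results, obtained by giving up instead of taking transition $k+1$. The vectors $\nu$ for which (1) is solvable form a polyhedron, which is closed. This proves necessity.

Conversely, let $g(q)$ be the right side of (1). At $q$, choose $e$ with probability $x_e/g(q)$, stop with probability $\nu(q)/g(q)$, and otherwise give up. If $g(q)=0$, give up. Let $Q$ be the resulting substochastic matrix on configurations.

Then $g=1_{q_0}+gQ$, so the vector $h=\sum_k1_{q_0}Q^k$ of expected visits satisfies $h\le g$ and $g-h=(g-h)Q$. Summing coordinates shows that $g-h$ vanishes wherever the row sum of $Q$ is below one. This includes every $q$ with $\nu(q)>0$. Hence the result is $\nu$. ∎

To compare subdistributions, we add a state $\bot$ and let $\bar\mu$ be $\mu$ with its missing mass placed on $\bot$. We extend each $d:S^2\to[0,1]$ by $d(\bot,\bot)=0$ and $d(s,\bot)=d(\bot,s)=1$.

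**Definition 2.5.** The *Kantorovich lifting* of $d$ is
$$\mathcal K(d)(\mu,\nu)=\min_\omega\sum_{u,v}\omega(u,v)\,d(u,v),$$
where $\omega$ ranges over the *couplings*, that is, the distributions with marginals $\bar\mu$ and $\bar\nu$.

We use its standard properties. It is monotone and nonexpansive in $d$, it is jointly convex and continuous in $(\mu,\nu)$, and it is a pseudometric if $d$ is.

## 3. Behavioural pseudometrics

Fix rational discount factors $\delta,\gamma\in(0,1]$. Put $\delta_a=\delta$ for visible $a$, and $\delta_\tau=\gamma$. The cost of answering a challenge $\mu$ from a state $t$ is
$$\operatorname{cost}^d_a(\mu,t)=\delta_a\min_{\nu\in W_a(t)}\mathcal K(d)(\mu,\nu).$$
It is convex and continuous in $\mu$.

**Definition 3.1.** For $d:S^2\to[0,1]$, let
$$\Delta(d)(s,t)=\max_a\max\Big\{\max_{\mu\in W_a(s)}\operatorname{cost}^d_a(\mu,t),\ \max_{\mu\in W_a(t)}\operatorname{cost}^d_a(\mu,s)\Big\}.$$

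For $\delta=\gamma=1$ this is the Hausdorff–Kantorovich construction of [DGJP02], stated for automata. Conventions for weak transitions vary in the literature, and our statements refer to Definition 2.3. We order distance functions pointwise, which reverses the order of [BSW08].

**Proposition 3.2.** *$\Delta$ has a least fixed point $d_{\delta,\gamma}$, and it is a pseudometric.*

*Proof.* Since $\Delta$ is monotone and nonexpansive, its iterates from $0$ increase to its least fixed point. If $d$ is a pseudometric, then so is $\Delta(d)$, being a maximum of scaled Hausdorff pseudometrics. A limit of pseudometrics is a pseudometric. ∎

We write $d_\delta$ for $d_{\delta,1}$. Thus $d_1$ is the undiscounted weak pseudometric. From now until Appendix B, we assume $\gamma=1$.

**Example 3.3.** The distances $d_1$ of Example 2.2, which can be checked with Theorem 4.2, are as follows.

| | $s_1$ | $s_2$ | $s_3$ |
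|---|---|---|---|
| $s_2$ | $1/5$ | | |
| $s_3$ | $1/5$ | $1/5$ | |
| $s_4$ | $1$ | $4/5$ | $1$ |

## 4. A fixed point characterization and its game

For weak bisimilarity it is classical that single transitions suffice as challenges. Weak pseudometrics are also sometimes defined in that style [LMT21]. We need to know that the two styles give the same distances.

**Definition 4.1.** $\Theta(d)(s,t)$ is the largest of $0$, the numbers $\operatorname{cost}^d_a(\mu,t)$ for transitions $s\xrightarrow{a}\mu$, and the numbers $\operatorname{cost}^d_a(\mu,s)$ for transitions $t\xrightarrow{a}\mu$.

**Theorem 4.2.** *$d_\delta$ is the least fixed point of $\Theta$.*

*Proof.* Let $d$ be the least fixed point of $\Theta$. It is symmetric, and $\Theta\le\Delta$ gives $d\le d_\delta$. For the converse it suffices to prove $\Delta(d)\le d$, that is,
$$\operatorname{cost}^d_a(\mu,t)\le d(s,t)\qquad\text{for all }a,s,t\text{ and all }\mu\in W_a(s).$$
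By continuity, we may assume that the scheduler for $\mu$ takes at most $k$ transitions, and we use induction on $k$. By convexity, we may assume that its first choice is deterministic. If it gives up, we answer with $0$. If it stops, then $a=\tau$ and we answer with $1_t$.

Otherwise it takes a transition $s\xrightarrow{a'}\rho$. Then $\mu=\sum_u\rho(u)\mu_u$, where each $\mu_u\in W_{a''}(u)$ needs at most $k-1$ transitions, and $(a',a'')$ is $(a,\tau)$ or $(\tau,a)$. Since $\gamma=1$, we have $\delta_a=\delta_{a'}\delta_{a''}$.

As $\Theta(d)=d$, there are $\nu\in W_{a'}(t)$ and a coupling $\omega$ of $\bar\rho$ and $\bar\nu$ with $\delta_{a'}\sum\omega d\le d(s,t)$. By induction, for $u,v\in S$ there is a $\nu_{uv}\in W_{a''}(v)$ with $\delta_{a''}\mathcal K(d)(\mu_u,\nu_{uv})\le d(u,v)$.

Run the scheduler for $\nu$. When it would stop in $v$, draw $u$ with probability $\omega(u,v)/\nu(v)$. Give up if $u=\bot$, and otherwise continue with the scheduler for $\nu_{uv}$. This is an $a$-scheduler with result $\nu'=\sum_{u,v\in S}\omega(u,v)\nu_{uv}$. Joint convexity and $\mathcal K(d)(0,0)=0$ give
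$$\delta_a\mathcal K(d)(\mu,\nu')\le\delta_{a'}\Big(\sum_{u,v\in S}\omega(u,v)d(u,v)+\sum_{u\in S}\omega(u,\bot)\Big)\le d(s,t).\qquad∎$$

**Corollary 4.3.** *View a probabilistic transition system of [BSW08] as an automaton with one visible action. Then $d_1$ is the pseudometric approximated there.*

*Proof.* If $t\xrightarrow{a}\nu$, then $W_a(t)=\{\nu'\mid 0\le\nu'\le\nu\}$. Against a challenge of mass one, $\nu$ is a best response, because $\bot$ has distance one from every state. If $t$ has no transition, the challenge costs one. So on pseudometrics $\Theta$ is the dual form of the functional in [BSW08, Section 4]. ∎

We now pass to games.

**Definition 4.4.** A *game* has a set $I$ of $N\ge1$ positions and two terminals, lo and hi. Put $I^+=I\cup\{\mathrm{lo},\mathrm{hi}\}$. Each position $i$ has a finite nonempty set $C_i$ of *challenges*. Each challenge $c$ has a finite nonempty set $V_c$ of *responses*, which are probability distributions on $I^+$.

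We extend vectors $x\in\mathbb R^I$ by $x_{\rm lo}=0$ and $x_{\rm hi}=1$. The *value* $v$ is the least fixed point in $[0,1]^I$ of
$$\Phi_i(x)=\max_{c\in C_i}\min_{p\in V_c}p\cdot x.$$

A game is *linear* if each $V_c$ is given by a nonempty rational polyhedron $\{z\ge0\mid A_cz=b_c\}$, as the set of its vertices restricted to $N+2$ designated coordinates. These coordinates must form a distribution throughout the polyhedron. The *size* $m$ is the total number of entries of the $A_c$ and $b_c$.

In a linear game, minimizing a linear function over $V_c$ is a linear program.

**Proposition 4.5.** *$d_\delta$ is the value of a linear game that can be constructed in strongly polynomial time.*

*Proof.* Take $I=S^2$. The challenges at $(s,t)$ are the transitions of $s$, those of $t$, and a dummy whose only response is $1_{\rm lo}$. For $s\xrightarrow{a}\mu$, the polyhedron has variables $x,\nu,\omega,p$ and slack variables. Its constraints are (1) for $W_a(t)$, the equations saying that $\omega$ has marginals $\bar\mu$ and $\bar\nu$, and
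$$p_{(u,v)}=\delta_a\omega(u,v),\qquad p_{\rm hi}=\delta_a\sum_{u\in S}\big(\omega(u,\bot)+\omega(\bot,u)\big),\qquad\sum_{j\in I^+}p_j=1.$$
The minimum of $p\cdot d$ is $\operatorname{cost}^d_a(\mu,t)$. Transitions of $t$ are treated symmetrically, so $\Phi=\Theta$. ∎

**Remark 4.6.** In the strong pseudometric for automata [DCPP06], the answer is a single transition $t\xrightarrow{a}\nu_e$. This also gives a linear game. Put $\omega=\sum_e\omega_e$, where $\omega_e$ has marginals $\theta_e\bar\mu$ and $\theta_e\bar\nu_e$, with $\theta\ge0$ and $\sum_e\theta_e=1$. A challenge with no answer has constant cost. Both algorithms below therefore apply to that pseudometric too.

A *strategy* $\sigma$ selects a challenge at every position. A *reply* $\pi$ to $\sigma$ selects a response to each of these challenges. This defines a Markov chain, and $\operatorname{reach}_i(\pi)$ is its probability of reaching hi from $i$.

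**Fact 4.7** (positional determinacy [LL69, C92]). *Let $v^\sigma$ be the value of the game restricted to $\sigma$. Then $v=\max_\sigma v^\sigma$ and $v^\sigma=\min_\pi\operatorname{reach}(\pi)$. Each extremum is attained in all coordinates simultaneously.*

## 5. The exact algorithm

An integer is *$(J,K)$-sparse* if it is a sum of at most $K$ terms $\pm2^e$ with $0\le e\le J$. It is stored as a list of signs and binary exponents. Such numbers can be added, multiplied and compared in polynomial time.

**Fact 5.1** ([ACIT26, Theorem 2.5]). *There is a deterministic algorithm that, given $N,J,K$, queries vectors $y\in\mathbb Z^N$, receives a sign for each coordinate, and outputs a vector. Call a pair of $h\in\{\pm1\}$ and a vector $t$ of $(J,K)$-sparse integers* consistent *if, at each query $y$, coordinate $i$ receives the sign $h$ whenever*
$$h(t_i-y_i)=\max_jh(t_j-y_j)\ge0.$$
*The output $y$ satisfies $h(t-y)\le0$ for every consistent pair. The running time is polynomial in $N$, $K$ and $\log J$. Queries and output are written in sparse form, with exponents at most $J+K+O(\log(NK+2))$.*

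In [ACIT26], consistency is required at all vectors. The version above follows by defining every answer that was not requested to be $h$.

Fix $\kappa=2^{-b}$ such that $\xi:=(3N+4)\kappa\le\frac14$, and let $\lambda\in(0,1)$. For $y\in\mathbb R^I$ and $i\in I$, put $u_j=(1-\lambda)y_j-y_i$ for $j\in I^+$. A sign for $(y,i)$ is *correct* provided that it is
$$+\ \text{ if }\ \max_{c\in C_i}\min_{p\in V_c}p\cdot(u-\kappa|u|)>0,\qquad-\ \text{ if }\ \max_{c\in C_i}\min_{p\in V_c}p\cdot(u+\kappa|u|)<0.\tag{2}$$

The next proof adapts the rounding of gaps in [ACIT26, Section 4] to relative error.

**Proposition 5.2.** *Consider a game, possibly with real probabilities, whose positive probabilities are at least $2^{-L}$. Let $\lambda=2^{-M}$ with $M=2NL+N+b+1$. Given correct signs, one can compute a vector $y$ in sparse form with*
$$(1-\xi)v\le y\le v/(1-\xi)$$
*in time polynomial in $N$, $b$ and $\log L$. Written out in binary, the queries and the output have length polynomial in $N$, $b$ and $L$.*

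*Proof. Discounting.* Fix a reply. From any position that can reach hi, the chain does so within $N$ steps with probability at least $2^{-NL}$. So positive values are at least $2^{-NL}$, and the expected time spent in such positions is at most $N2^{NL}$.

Let $z$ be the fixed point of $(1-\lambda)\Phi$. It is the value of the game in which each step is diverted to lo with probability $\lambda$. By Fact 4.7,
$$0\le v_i-z_i\le\lambda N2^{NL}.\tag{3}$$

*A lower target.* Let $0=a_0<\dots<a_q=1$ be the distinct numbers among $0$, $1$ and the $z_i$, so that $q\le N+1$. Put $s_k=(1-\kappa)^{3(q-k)}$. Let $\beta_k$ be
$$(1-\kappa)\max(s_k,s_{k+1})(a_{k+1}-a_k)$$
rounded down to $b+1$ significant bits. For $\theta\in[1-\kappa,1+\kappa]$, the slope $\theta\beta_k/(a_{k+1}-a_k)$ then lies between $s_k$ and $s_{k+1}$. Put $Y(a_k)=\sum_{l<k}\beta_l$. Summing over gaps gives $s_0a_k\le Y(a_k)\le a_k$ and
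$$\theta\big(Y(a_l)-Y(a_k)\big)\ge s_k(a_l-a_k)\qquad\text{for all }k,l.\tag{4}$$

Let $J=2M+N+1$ and $g=2^{-J}$. Obtain $t_i$ from $Y(z_i)-\lambda$ by deleting the binary digits below $g$ in each $\beta_l$. This loses less than $(N+1)g<\lambda^2$. The integers $t_i/g$ are $(J,K)$-sparse for $K=(N+1)(b+1)+1$.

Suppose that $t_i-y_i=\max_j(t_j-y_j)=D\ge0$. Then $y_i\le Y(z_i)-\lambda-D$, and $y_j>Y(z_j)-\lambda-D-\lambda^2$ for all $j\in I^+$. Hence
$$u_j>(1-\lambda)Y(z_j)-Y(z_i)=(1-\lambda)\big(Y(z_j)-Y(z_i)\big)+\lambda\big(Y(0)-Y(z_i)\big).$$
The map $x\mapsto x-\kappa|x|$ is strictly increasing and multiplies its argument by $1\pm\kappa$. So, with $z_i=a_k$, inequality (4) gives
$$u_j-\kappa|u_j|>s_k\big((1-\lambda)z_j-z_i\big).$$
Since $(1-\lambda)\Phi_i(z)=z_i$, the first condition of (2) holds. Thus $(+1,t/g)$ is consistent for the search on the grid $g\mathbb Z^I$.

*An upper target.* Repeat the construction with $s'_k=1/s_k$. The resulting $Y'$ satisfies $a_k\le Y'(a_k)\le a_k/s_0$ and the reverse of (4) with $s'_k$. Obtain $t'_i$ from $Y'(z_i)+\lambda$ by deleting the digits below $g$ as before.

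If $y_i-t'_i=\max_j(y_j-t'_j)=D\ge0$, then $y_j\le Y'(z_j)+\lambda+D$ for all $j\in I^+$, and $y_i>Y'(z_i)+\lambda+D-\lambda^2$. The same calculation gives $u_j+\kappa|u_j|<s'_k((1-\lambda)z_j-z_i)$. Thus $(-1,t'/g)$ is consistent.

*The output.* Fact 5.1 yields $t\le y\le t'$, and so
$$s_0z_i-2\lambda\le y_i\le z_i/s_0+\lambda.$$
We have $s_0\ge1-(3N+3)\kappa$ and $\lambda(N2^{NL}+2)\le\kappa2^{-NL}$. Together with (3), this gives the required bounds when $v_i>0$. When $v_i=0$, we have $y_i\le\lambda$. It remains to replace all entries below $2^{-NL-1}$ by zero. ∎

**Theorem 5.3.** *The value of a linear game is rational and can be computed in deterministic polynomial time. In particular, this holds for $d_\delta$, given an automaton and a rational $\delta\in(0,1]$.*

*Proof.* By Cramer's rule, each response has a common denominator at most $2^L$, for a computable $L$ polynomial in the input length. By Fact 4.7, $v=\operatorname{reach}(\pi)$ for some $\pi$. Its positive coordinates solve a nonsingular linear system. After clearing denominators, each row of the matrix has $\ell_1$-norm at most $2^{L+1}$. So each $v_i$ has denominator at most $D=2^{N(L+1)}$.

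Apply Proposition 5.2 with the least $b$ such that $\xi\le1/(8D^2)$. Answer each query by the exact sign of $\max_c\min_pp\cdot u$, counting zero as $-$. This sign is correct and is found by linear programming. The output is within $1/(4D^2)$ of $v$, and continued fractions recover $v$. ∎

## 6. The approximation algorithm

Arithmetic operations are $+,-,\times,/$ and comparison.

**Theorem 6.1.** *Given a linear game of size $m$ and a power of two $\varepsilon<1$, one can compute $y$ with $(1-\varepsilon)v\le y\le v$ by a number of arithmetic operations polynomial in $m$ and $\log(1/\varepsilon)$. All intermediate numbers have length polynomial in the input length and $\log(1/\varepsilon)$.*

*In particular, for rational $\delta\in(0,1]$, the distances $d_\delta$ can be approximated in this sense with a number of operations polynomial in $\log(1/\varepsilon)$ and the number of states and transitions.*

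Proposition 5.2 still depends on $\log L$. We remove that dependence by learning the magnitudes of the probabilities as we meet them. The idea of calibrating minors online, using restarts and lattice methods, comes from the linear programming algorithm of [O26] (see the account in [LP26]). We prove the statements about it that we need, and use two cited results.

**Fact 6.2** ([O26, LP26]). *Linear programs can be solved by a number of arithmetic operations polynomial in their dimensions, on numbers of length polynomial in their input length.*

Standard elimination turns an optimal solution into an optimal vertex. We always recompute that vertex from its basis, so its length does not depend on the objective.

**Fact 6.3** (Frank and Tardos [FT87], in the form of [LXF26, Lemma 2]). *Given $w\in\mathbb R^r$ and an integer $B\ge1$, one can compute $\hat w\in\mathbb Z^r$ with $\operatorname{sgn}(k\cdot\hat w)=\operatorname{sgn}(k\cdot w)$ for all integer $k$ with $\|k\|_1\le B$. The number of operations and the length of $\hat w$ are polynomial in $r$ and $\log(2B)$. The vector $w$ is accessed only through signs of rational linear forms whose coefficients have polynomial length.*

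If the entries of $w$ are logarithms of given numbers, such a sign compares a product of powers with $1$. Repeated squaring decides this in polynomially many operations. We deal with the length of the products at the end of the section.

Let $\kappa$ be the largest power of two not above $\varepsilon/(8N(3N+4))$, and put
$$\eta=\kappa/16,\qquad R=2(N+2)^{2N},\qquad T=\lceil\log_2(2R/\eta)\rceil/\eta.$$
We write $\operatorname{lg}$ for the logarithm to base $1+\eta$. Then $\operatorname{lg}2\le1/\eta$, so $T\ge\operatorname{lg}(2R/\eta)$. Below, "polynomial" means polynomial in $m$ and $\log(1/\varepsilon)$, unless stated otherwise.

### 6.1 Calibration

A *coefficient* is a positive entry of a response. A list $\rho_1,\dots,\rho_r$ of coefficients is *independent* if no $\rho_j$ is within a factor two of a product $\prod_{l<j}\rho_l^{k_l}$ with all $k_l\in\{-1,0,1\}$. The next two lemmas are proved in Appendix A.

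**Lemma 6.4.** *An independent list has length $O(m\log m)$.*

**Lemma 6.5.** *For integers $r,B\ge1$ there is a bound $B^+=2^{\operatorname{poly}(r,\log(2B))}$ with the following property. Let $w\in\mathbb Q^r$ and $X\in\mathbb Q$ satisfy $X\ge-B\|w\|_\infty$. Then one can find in polynomial bit time a $k\in\mathbb Z^r$ with $\|k\|_1\le B^+$ and*
$$\max\{k'\cdot w\mid k'\in\mathbb Z^r,\ \|k'\|_1\le B,\ k'\cdot w\le X\}\;\le\;k\cdot w\;\le\;X.$$

Fix an independent list. Put $\rho_0=1+\eta$, $w=(\operatorname{lg}\rho_0,\dots,\operatorname{lg}\rho_r)$ and $\rho^k=\prod_j\rho_j^{k_j}$. With $(\cdot)^+$ taken in dimension $r+1$, let
$$B_0=(r+1)^++1/\eta+1,\qquad B_1=2B_0+T+2,\qquad B_2=4NB_1+2(N+1)B_1^+.$$
These integers have polynomial length. A coefficient $\alpha$ is *calibrated* if
$$|\operatorname{lg}\alpha-k_\alpha\cdot w|\le1$$
for some integer vector $k_\alpha$ with $\|k_\alpha\|_1\le B_0$. We fix one such vector for each calibrated $\alpha$. A response or reply is calibrated if all its coefficients are.

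**Lemma 6.6.** *With polynomially many operations, one can either certify that a given coefficient $\alpha$ is calibrated, or certify that appending it keeps the list independent.*

*Proof.* Apply Fact 6.3 to $(w,\operatorname{lg}2\alpha)$ with bound $(r+1)^++r+2$. Apply Lemma 6.5 to the resulting integers, with $B=r+1$. If its assumption fails, every product $\rho^{k'}$ with $\|k'\|_1\le r+1$ exceeds $2\alpha$, and $\alpha$ can be appended.

Otherwise we obtain $\rho^k\le2\alpha$ that is at least every such product not exceeding $2\alpha$. If $\rho^k<\alpha/2$, then again $\alpha$ can be appended. If $\rho^k\ge\alpha/2$, changing $k_0$ by at most $1/\eta+1$ shows that $\alpha$ is calibrated. ∎

To *test* a response is to apply this lemma to its coefficients. As soon as one can be appended, we append it and *restart* the whole algorithm.

### 6.2 The surrogate game

Apply Fact 6.3 to $w$ with bound $B_2$, and rescale the result so that $\hat w_0=w_0=1$. For a calibrated response $p$, obtain $\hat p$ by replacing each coefficient $\alpha$ by $(1+\eta)^{k_\alpha\cdot\hat w}$ and normalizing to mass one.

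The *surrogate* $\hat G$ of the game $G$ has the same positions and challenges, and has the responses $\hat p$ for calibrated $p$. It is well defined if each challenge has a calibrated response. Its positive probabilities are at least $2^{-L}$ for
$$L=2B_0\lceil\|\hat w\|_\infty\rceil+N+2,$$
and $\log L$ is polynomial. We compare the two games by means of the next lemma.

**Lemma 6.7.** *Let $(t_j)$ and $(\hat t_j)$ be families of at most $R$ positive reals, and let $D\ge0$. Suppose that for all $j,l$ and all integers $|e|\le T$,*
$$\operatorname{lg}(\hat t_j/\hat t_l)\ge e\quad\Longrightarrow\quad\operatorname{lg}(t_j/t_l)\ge e-D.$$
*Then the share of any set of indices in the total differs between the two families by at most $(D+3)\eta$.*

*Proof.* Normalize both totals to one. Some $l$ satisfies $t_l\ge(\hat t_l+\eta/R)/(1+\eta)$. Suppose that $\hat t_j\ge\eta/R$. Then $x=\hat t_j/(\hat t_l+\eta/R)$ lies in $[\eta/(2R),R/\eta]$ and is at most $\hat t_j/\hat t_l$. Taking $e=\lfloor\operatorname{lg}x\rfloor$ gives
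$$t_j\ge(1+\eta)^{-D-1}x\,t_l\ge\big(1-(D+2)\eta\big)\hat t_j.$$
The remaining $\hat t_j$ sum to at most $\eta$. This proves one inequality, and taking complements gives the other. ∎

**Lemma 6.8.** *Let a query of Proposition 5.2 be given, for $\hat G$ or for a restriction of it to fewer challenges. With polynomially many operations, one either restarts or finds a correct sign.*

*Proof.* The numbers $u_j$ are given in sparse form. For each $u_j\ne0$, compute an integer $X_j$ with $|X_j-\operatorname{lg}|u_j||\le1$. This needs only the exponent and leading bits of $u_j$, which are found by bisection.

Form a graph on these indices. For $j\ne l$, apply Lemma 6.5 to $\hat w$, $X_j-X_l$ and $B_1$, if its assumption holds. Label an edge $l\to j$ by the resulting vector $k$, and give it weight $k\cdot\hat w$. This weight is at most $X_j-X_l$, so no cycle has positive weight.

Let $h_j$ be the sum of the labels on a heaviest simple path ending in $j$, allowing the empty path. The Bellman–Ford algorithm finds it, and $\|h_j\|_1\le(N+1)B_1^+$. For every integer $k$ with $\|k\|_1\le B_1$,
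$$k\cdot\hat w\le X_j-X_l\ \Longrightarrow\ k\cdot\hat w\le(h_j-h_l)\cdot\hat w\ \Longrightarrow\ k\cdot w\le(h_j-h_l)\cdot w.\tag{5}$$
The first implication uses the edge $l\to j$, and the second uses the choice of $B_2$.

Put $\tilde u_j=\operatorname{sgn}(u_j)\rho^{h_j}$, with $\tilde u_j=0$ if $u_j=0$. For each available challenge $c$ at $i$, minimize $p\cdot\tilde u$ over $V_c$ in the *original* game, and test the minimizer. Answer $+$ if some minimum is positive, and $-$ otherwise.

To prove this correct, fix a calibrated $p$. For the indices with $p_ju_j\ne0$, let $t_j=p_j|\tilde u_j|$ and $\hat t_j=\hat p_j|u_j|$. If $\operatorname{lg}(\hat t_j/\hat t_l)\ge e$ for an integer $|e|\le T$, then
$$(k_{p_l}-k_{p_j})\cdot\hat w+(e-2)\le X_j-X_l.$$
As $\hat w_0=1$, the left side has the form required in (5). It follows that $\operatorname{lg}(t_j/t_l)\ge e-4$. By Lemma 6.7, the share of the indices with $u_j>0$ differs between the two families by at most $7\eta<\kappa/2$. Therefore
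$$\hat p\cdot(u-\kappa|u|)>0\ \Longrightarrow\ p\cdot\tilde u>0,\qquad\hat p\cdot(u+\kappa|u|)<0\ \Longrightarrow\ p\cdot\tilde u<0.$$

Suppose there is no restart. If the first condition of (2) holds for a challenge $c$, its minimizer is calibrated, so its minimum is positive. If the second condition holds, every challenge has a response with $p\cdot\tilde u<0$, so all minima are negative. ∎

**Lemma 6.9.** *Let $\pi$ and $\pi'$ be calibrated replies, possibly to different strategies. If $\operatorname{reach}_i(\hat\pi)\ge(1-\varepsilon/2)\operatorname{reach}_i(\hat\pi')$, then $\operatorname{reach}_i(\pi)\ge(1-\varepsilon)\operatorname{reach}_i(\pi')$.*

*Proof.* Passing to the surrogate preserves supports, so we may assume that all four probabilities are positive.

We use the forest formula [FW84, Chapter 6, §3]. Let $U$ be the set of positions that can reach hi in a given chain. A *forest* is a map $f:U\to I^+$ without cycles, and its weight is the product of the probabilities of the steps from $j$ to $f(j)$. Then $\operatorname{reach}_i$ is the weight of the forests leading from $i$ to hi, divided by the weight of all forests. Normalizing factors of rows cancel in this quotient.

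Multiplying out, $\operatorname{reach}_i(\pi)/\operatorname{reach}_i(\pi')=P/Q$, where $P$ and $Q$ are sums with at most $R$ terms in total. Each term is a product of at most $2N$ calibrated coefficients. The surrogate ratio is the corresponding quotient $\hat P/\hat Q$.

Since $4NB_0+T\le B_2$, Lemma 6.7 applies to these terms with $D=4N$. As $(4N+3)\eta\le\varepsilon/8$,
$$\frac P{P+Q}\ge\frac{1-\varepsilon/2}{2-\varepsilon/2}-\frac\varepsilon8\ge\frac{1-\varepsilon}{2-\varepsilon}.$$
Hence $P/Q\ge1-\varepsilon$. ∎

### 6.3 The algorithm

A fixed strategy is evaluated by the method of [CBW12].

**Lemma 6.10.** *Given a strategy $\sigma$, one can compute $v^\sigma$ and a reply attaining it in strongly polynomial time.*

*Proof.* Let $Z\subseteq I$ be the largest set such that each $i\in Z$ has a response to $\sigma(i)$ supported on $Z\cup\{\mathrm{lo}\}$. It is found by repeatedly deleting positions, using at most $N^2$ linear programs. Clearly $v^\sigma$ vanishes on $Z$.

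Consider the vectors $x\in[0,1]^I$ that vanish on $Z$ and satisfy $x_i\le\min_{p\in V_{\sigma(i)}}p\cdot x$ for all $i$. One of them is $v^\sigma$, and it is the greatest. Indeed, suppose that $x-v^\sigma$ has a positive maximum, attained on a set $F$. At each $i\in F$, a response minimizing $p\cdot v^\sigma$ must be supported on $F$. Then $F\subseteq Z$, a contradiction.

Replacing each minimum by its dual program, we find $v^\sigma$ by maximizing $\sum_ix_i$ in a single linear program. Let $\pi$ consist of responses minimizing $p\cdot v^\sigma$. Then $v^\sigma$ solves the reachability equations of $\pi$, so $\operatorname{reach}(\pi)\le v^\sigma$. Fact 4.7 gives equality. ∎

Let `estimate(H)` run Proposition 5.2 on the surrogate of $H$, with signs from Lemma 6.8. The list is initially empty and is kept across restarts.

```
approximate(G, ε):
   compute ŵ from the list
   for each challenge, find some response and test it
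   H := G
   for each position i
      y := estimate(H)
      for each c in C_i
         y^c := estimate(H with C_i replaced by {c})
      choose c with y^c ≥ (1-ξ)² y, and replace C_i by {c} in H
   let σ be the strategy that remains in H
   compute v^σ and an optimal reply π in G
   test the responses in π
   return v^σ
```

*Proof of Theorem 6.1. Correctness.* Once the first tests are passed, the surrogate is well defined, and every completed call of `estimate` is correct.

A suitable $c$ always exists. By Fact 4.7, some choice preserves the surrogate value, and that choice satisfies $y^c\ge(1-\xi)^2y$. Conversely, any choice satisfying this inequality retains at least a fraction $(1-\xi)^4$ of the surrogate value in every coordinate. Writing $\hat v$ for values in $\hat G$, we get
$$\hat v^\sigma\ge(1-\xi)^{4N}\hat v\ge(1-\varepsilon/2)\hat v.$$

When the algorithm returns, $\pi$ is calibrated. Let $\sigma^*$ be an optimal strategy in $G$, and let $\hat\pi'$ be an optimal reply to it in $\hat G$. Then
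$$\operatorname{reach}(\hat\pi)\ge\hat v^\sigma\ge(1-\varepsilon/2)\hat v\ge(1-\varepsilon/2)\operatorname{reach}(\hat\pi').$$
Since $\pi'$ is a reply to $\sigma^*$ in $G$, Lemma 6.9 gives
$$v\ge v^\sigma=\operatorname{reach}(\pi)\ge(1-\varepsilon)\operatorname{reach}(\pi')\ge(1-\varepsilon)v.$$

*Number of operations.* By Lemma 6.4, there are $O(m\log m)$ restarts. Between restarts, $r$, $\log B_2$ and $\log L$ are polynomial. Hence so is the cost of every step above.

*Length of the numbers.* Coefficients have length polynomial in the input length. The only longer numbers are the products of powers and those arising in linear programs that have such products as objectives. All exponents are at most $2^E$, for a polynomial $E$ that can be fixed in advance.

Before starting, compute $2^{2^j}$ for $j=0,1,\dots,E$ by squaring, and halt as soon as it exceeds the absolute value of every integer in the input. There are two cases.

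- If this never happens, the input length is at least $2^E$. All numbers in `approximate` then have length polynomial in the input length and $\log(1/\varepsilon)$.
- If it happens at $j$, then $2^j$ is at most twice the input length. By Cramer's rule, the coefficients of $G$ are at least $2^{-L}$ with $L=\operatorname{poly}(m)2^j$, and $\log L$ is polynomial. In this case we skip `approximate` and apply Proposition 5.2 to $G$ itself. We expand the queries by repeated squaring, obtain exact signs from Fact 6.2, and return $(1-\xi)y$.

Both bounds of the theorem hold in each case. The statement about $d_\delta$ follows from Proposition 4.5. ∎

## 7. Conclusion

Both extensions proposed in [BSW08] admit exact polynomial-time algorithms and strongly polynomial approximation with relative error, for finite rational automata and the weak transitions of Definition 2.3. By Appendix B, the assumption that silent moves are undiscounted cannot be dropped unless P = NP.

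Our algorithms depend on recent preprints through Facts 5.1 and 6.2, and inherit their large exponents, so we make no claim of practicality. We also do not obtain the *exact* distances of nondeterministic automata in strongly polynomial time. That question remains open.

## References

- [ACIT26] A. Asadi, K. Chatterjee, R. Ibsen-Jensen and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
- [B86] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6, 1986.
- [B+21] G. Bacci, G. Bacci, K. G. Larsen, R. Mardare, Q. Tang and F. van Breugel. Computing probabilistic bisimilarity distances for probabilistic automata. *LMCS* 17(1), 2021.
- [BSW08] F. van Breugel, B. Sharma and J. Worrell. Approximating a behavioural pseudometric without discount for probabilistic systems. *LMCS* 4(2:2), 2008.
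- [BW14] F. van Breugel and J. Worrell. The complexity of computing a bisimilarity pseudometric on probabilistic automata. In *Horizons of the Mind*, 2014.
- [C92] A. Condon. The complexity of stochastic games. *Information and Computation* 96, 1992.
- [CBW12] D. Chen, F. van Breugel and J. Worrell. On the complexity of computing probabilistic bisimilarity. FoSSaCS 2012.
- [DCPP06] Y. Deng, T. Chothia, C. Palamidessi and J. Pang. Metrics for action-labelled quantitative transition systems. *ENTCS* 153(2), 2006.
- [DGJP02] J. Desharnais, V. Gupta, R. Jagadeesan and P. Panangaden. The metric analogue of weak bisimulation for probabilistic processes. LICS 2002.
- [DGJP04] J. Desharnais, V. Gupta, R. Jagadeesan and P. Panangaden. Metrics for labelled Markov processes. *TCS* 318, 2004.
- [F12] H. Fu. Computing game metrics on Markov decision processes. ICALP 2012.
- [FT87] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
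- [FW84] M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
- [H01] J. Håstad. Some optimal inapproximability results. *JACM* 48, 2001.
- [HT12] H. Hermanns and A. Turrini. Deciding probabilistic automata weak bisimulation in polynomial time. FSTTCS 2012.
- [LL69] T. Liggett and S. Lippman. Stochastic games with perfect information and time average payoff. *SIAM Review* 11, 1969.
- [LLL82] A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen* 261, 1982.
- [LMT21] R. Lanotte, M. Merro and S. Tini. A probabilistic calculus of cyber-physical systems. *Information and Computation* 279, 2021.
- [LP26] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
- [LXF26] T. Lu, H. Xiao and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.
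- [O26] OpenAI. Preprint on strongly polynomial linear programming and extremal prices, 2026. Cited through [ACIT26], where it is reference 27.
- [ZY26] H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

## Appendix A. Counting and rounding scales

*Proof of Lemma 6.4.* Consider the $2^r$ products $\prod_{j\in F}\rho_j$ for $F\subseteq\{1,\dots,r\}$. Any two differ by a factor greater than two, as one sees by applying independence at the largest index where the two sets differ. So each product exceeds the sum of all smaller ones, and the $2^{2^r}$ sums of subfamilies are distinct.

Regard the $m$ entries of the $A_c$ and $b_c$ as variables. By Cramer's rule, $\rho_j$ is the value at the input of a quotient $P_j/Q_j$ of signed minors, with $Q_j$ nonzero there. Each polynomial $\prod_{j\in F}P_j\prod_{j\notin F}Q_j$ has degree at most $r$ in each variable, and integer coefficients of absolute value at most $(m!)^r$.

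The sums of subfamilies of these polynomials are distinct, since they take distinct values at the input. Their coefficients have absolute value at most $(2\,m!)^r$. Hence
$$2^{2^r}\le\big(2(2\,m!)^r+1\big)^{(r+1)^m}.$$
Taking logarithms twice gives $r=O(m\log(r+1)+\log m)$, and so $r=O(m\log m)$. ∎

We use two polynomial-time algorithms for a rational lattice of rank $r$. Babai's algorithm [B86] finds a lattice point whose distance from a target is at most $2^r$ times the minimum. Lattice reduction [LLL82] finds a basis $b_1,\dots,b_r$ with $\prod_i\|b_i\|_2$ at most $2^{r^2}$ times the determinant of the lattice. By Cramer's rule and Hadamard's inequality, every lattice vector $z=\sum_in_ib_i$ then satisfies
$$|n_i|\,\|b_i\|_2\le2^{r^2}\|z\|_2.\tag{6}$$

*Proof of Lemma 6.5.* Scale $w$ and $X$ to integers. Call a quantity *bounded* if its absolute value is at most $2^{\operatorname{poly}(r,\log(2B))}$, for a fixed polynomial independent of $w$ and $X$. Let $k^*$ attain the maximum in the lemma. Put $\Gamma=X-k^*\cdot w$ and $C=2^r(B+2)$.

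We try every power of two $\theta$ from just below $1/C$ to just above $|X|+B\|w\|_\infty+1$. For each $\theta$ we compute two candidates in polynomial time. Among the candidates with $\|k\|_1\le B^+$ and $k\cdot w\le X$, we return one maximizing $k\cdot w$. It suffices to show that some $\theta$ yields a bounded candidate with $k^*\cdot w\le k\cdot w\le X$.

*The first candidate.* Consider the lattice $\{(k,k\cdot w/\theta)\mid k\in\mathbb Z^r\}$ and the target $(0,X/\theta)$. If $\Gamma<2\theta$, the point given by $k^*$ is within $B+2$ of the target. Babai's algorithm then finds a $k^0$ whose point is within $C$ of it.

If $\Gamma=0$, take $\theta<1/C$. Integrality gives $k^0\cdot w=X$, and we are done. Otherwise take $\theta$ with $\theta\le\Gamma<2\theta$, and put $Y=X-k^0\cdot w$ and $z^*=k^*-k^0$. Then
$$|Y|\le C\theta,\qquad z^*\cdot w\le Y-\theta.$$
The second candidate will be $k^0+z$, for a bounded $z$ with $z^*\cdot w\le z\cdot w\le Y$.

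*A convenient basis.* Reduce the lattice and keep the basis vectors of length at most $2^{r^2+1}C$. Write $b_i$ for their parts in $\mathbb Z^r$, with signs chosen so that $\alpha_i=b_i\cdot w\ge0$. The $b_i$ and the ratios $\alpha_i/\theta$ are bounded. The lattice vector of $z^*$ has length at most $2C$, and nonzero lattice vectors have length at least one. So by (6), $z^*$ is an integer combination of the $b_i$ with bounded coefficients.

While two of the $\alpha_i$ exceed $\theta$, run Euclid's algorithm on them until the smaller is at most $\theta$, and apply the same steps to the vectors. Since the last divisor exceeds $\theta$, this unimodular transformation and its inverse have entries of absolute value at most $\max_i\alpha_i/\theta$.

After fewer than $r$ such runs, at most one $\alpha_i$ exceeds $\theta$. The $b_i$ are still bounded, and $z^*=\sum_in_ib_i$ with $\sum_i|n_i|\le H$, for a bounded positive integer $H$ fixed in advance.

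*The second candidate.* If some $\alpha_i$ lies in $[\theta/(2H),\theta]$, take $z=\lfloor Y/\alpha_i\rfloor b_i$. It is bounded, and $Y-\theta\le z\cdot w\le Y$.

Otherwise let $\alpha'$ be the largest $\alpha_i$ below $\theta/(2H)$, with vector $b'$. If there is none, put $\alpha'=0$ and $b'=0$. The vectors with $\alpha_i<\theta/(2H)$ contribute at most $H\alpha'\le\theta/2$ in absolute value to $z^*\cdot w$.

- If no $\alpha_i$ exceeds $\theta$, take $z=Hb'$. Then $z^*\cdot w\le z\cdot w\le\theta/2\le z^*\cdot w+\theta\le Y$.
- If $\alpha_i>\theta$, take $z=nb_i+Hb'$ with $n=\lfloor(Y-\theta/2)/\alpha_i\rfloor$. Then $z$ is bounded and $z\cdot w\le Y$. Moreover $n_i\alpha_i\le Y-\theta/2$, so $n_i\le n$ and $z^*\cdot w\le z\cdot w$. ∎

## Appendix B. Discounting silent moves

**Theorem B.1.** *Fix rationals $\delta\in(0,1]$ and $\gamma\in(0,1)$. It is NP-hard to approximate $d_{\delta,\gamma}(s,t)$ within additive error $\delta^2(1-\gamma)/200$.*

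*Proof.* Take a graph $(V,E)$ with at least one edge and no isolated vertices, and orient its edges. The automaton has states $s,t,z$, the vertices, and *leaves* $x$, $y$ and $e^+,e^-$ for $e\in E$. Its transitions are as follows.

- Each leaf has one transition to $1_z$, with a visible action of its own.
- Each vertex $v$ has two $a$-transitions, one for each sign $\pm$. They put mass $\gamma$ on $x$. They put mass $(1-\gamma)/\deg v$ on $e^\pm$ for each edge $e$ leaving $v$, and on $e^\mp$ for each edge $e$ entering $v$.
- The state $s$ has a silent transition that chooses $v$ with probability $\deg v/(2|E|)$.
- The state $t$ has one $a$-transition $\nu$. It puts mass $\gamma$ on $y$ and spreads the rest uniformly over the $e^\pm$.

Write $d=d_{\delta,\gamma}$. For distinct leaves $\ell$ and $\ell'$, the fixed point equation gives $\delta\le d(\ell,\ell')\le\max\{\delta,\gamma d(\ell,\ell')\}$. So their distance is $\delta$. Likewise $d(v,t)\le\max\{\delta^2,\gamma d(v,t)\}$, so $d(v,t)\le\delta^2$.

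A choice $\chi$ of signs at the vertices gives a distribution $\mu_\chi\in W_a(s)$. The two ends of an edge send their mass to the same leaf exactly when $\chi$ cuts that edge. Hence
$$\mathcal K(d)(\mu_\chi,\nu)=\delta\Big(\gamma+(1-\gamma)\frac{\operatorname{cut}(\chi)}{2|E|}\Big).$$
As in Corollary 4.3, $\nu$ is a best response to $\mu_\chi$. Therefore
$$d(s,t)\ge D:=\delta^2\Big(\gamma+(1-\gamma)\frac{\operatorname{maxcut}}{2|E|}\Big).$$

Conversely, each element of $W_a(s)$ lies below a convex combination of the $\mu_\chi$, and each element of $W_a(t)$ lies below $\nu$. Restricting an optimal coupling to a smaller marginal does not increase its cost. So every $a$-challenge costs at most $D$. A silent challenge is answered by staying in place with the same mass, at cost at most $\gamma\max\{d(s,t),\delta^2\}$. For the other actions, the only challenge is $0$. Since $\gamma<1$ and $\gamma\delta^2\le D$, we obtain $d(s,t)=D$.

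The stated accuracy determines the maximum cut within $|E|/100$, which is at most $2\%$ of its size. Approximating the maximum cut within any fixed ratio below $17/16$ is NP-hard [H01]. ∎

The same construction shows that evaluating the *undiscounted* functional $\Delta$ is NP-hard. Build the automaton with mass $\frac12$ in place of $\gamma$. Let $d$ be zero on pairs from $\{s,t\}\cup V$ and discrete otherwise. The calculation above gives $\Delta(d)(s,t)=\frac12+\operatorname{maxcut}/(4|E|)$. Nevertheless, by Theorem 5.3, the least fixed point of this functional can be computed in polynomial time.
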